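# Certified Robustness of Nearest Neighbors against Data Poisoning and Backdoor Attacks: A One-Lemma Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who can edit a few training examples may be able to control a classifier's predictions. Jia, Liu, Cao, and Gong showed that $k$ nearest neighbors (kNN) and radius nearest neighbors (rNN) provably resist such attacks. They gave an individual certificate for both algorithms and, by a separate argument, a joint certificate for rNN. In this work, we derive both certificates, with the same constants, from one short lemma. The clean and the poisoned neighborhoods of an input share a *core*, and neither exceeds it by more than the attacker's budget. One chain of inequalities through the core replaces both vote-counting arguments and their tie-breaking cases. The same lemma also removes the need to divide testing examples into groups.

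## 1 Introduction

In a data poisoning attack (Biggio et al., 2012), an attacker inserts, deletes, or alters training examples so that the learnt classifier makes mistakes. In a backdoor attack (Gu et al., 2017), the mistakes occur on inputs that carry a trigger. A certified defense guarantees a minimum accuracy against every attack that edits at most $e$ training examples.

Jia et al. (2022) proved that kNN and rNN are such defenses. Their *individual certificate* says that a prediction survives when $e$ is below roughly half of its vote margin. Their *joint certificate* improves on this for rNN, because testing examples with different predicted labels must share the attacker's deletions.

Their proof is elementary, and we know of no simpler published proof that covers both certificates. However, it has two drawbacks. First, *it counts votes twice*, once for each certificate, and each count splits into cases according to how ties are broken. Second, *it leaves steps to the reader*. It asserts that $e$ edits change at most $e$ neighbors, and it compares the predicted label only with the runner-up, although a third label may win after the attack.

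Our proof passes through a set of voters present both before and after the attack. We call this set the *core*. For kNN, it consists of the $k-e$ nearest examples that the attacker left untouched. For rNN, it consists of the untouched examples within the radius. If a prediction with margin $g$ changes, then at least $g-e$ of its original supporters lie outside the core. At most $e$ neighbors lie outside the core, which gives the individual certificate. In rNN all of them have been deleted, which gives the joint certificate.

This work contributes the following:

- We prove all four theorems of Jia et al. (2022) from a single lemma, using no outside results. We keep their numbering.
- We make explicit a tie convention in the ordering assumed by their Theorem 3, and show that the theorem can fail without it.
- As a by-product, we obtain a joint certificate that needs no groups and is at least as good as every grouping.

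## 2 Problem Setup

**Learning setting:** Labels lie in $\{1,\dots,c\}$, where $c\ge2$. Datasets are finite and may contain duplicates. We number the copies of each example $1,2,\dots$, so that set notation applies.

Given a training dataset $D$ and an input $\mathbf x$, the neighborhood $\mathcal N(D,\mathbf x)$ in rNN consists of the examples within distance $r$ of $\mathbf x$. In kNN, it consists of the first $k$ examples in order of distance from $\mathbf x$, or all examples if there are fewer. As in Jia et al. (2022), equal distances are resolved by a deterministic ranking, and poisoning does not change the relative rank of untouched examples. Each neighbor votes for its own label. Labels are ranked by their votes, with ties going to the larger label, and the prediction $\mathcal M(D,\mathbf x)$ is the top label.

**Margin:** Let $a$ and $b$ be the first and second labels in this ranking for $N=\mathcal N(D,\mathbf x)$, and let $s_a$ and $s_b$ be their vote counts. The *margin* of $\mathbf x$ is
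$$g=s_a-s_b+\mathbb I(a>b),$$
where $\mathbb I$ is the indicator function. To dispose of ties, we give label $l$ the following *score* in a set $A$ of examples:
$$v_l(A)=(\text{number of examples in }A\text{ with label }l)+l/c .$$
Since $0<|l-l'|/c<1$ for $l\ne l'$, scores never tie, and they rank the labels exactly as above. Since $\lceil (a-b)/c\rceil=\mathbb I(a>b)$, we have
$$g=\lceil v_a(N)-v_b(N)\rceil. \tag{1}$$

**Poisoned training dataset:** The attacker turns $D$ into $D^*$ by insertions, deletions, and modifications. The *poisoning size* is $S(D,D^*)=\max\{|D|,|D^*|\}-|D\cap D^*|$. For an integer $e\geq0$, the condition $S(D,D^*)\le e$ therefore says that *each of $D$ and $D^*$ consists of $D\cap D^*$ and at most $e$ further examples*.

**Certified accuracy:** For a testing dataset $D_{te}=\{(\mathbf x_i,y_i)\}_{i=1}^t$, let
$$CA(e)=\min_{D^*:\,S(D,D^*)\le e}\ \frac1t\sum_{i=1}^t\mathbb I\big(\mathcal M(D^*,\mathbf x_i)=y_i\big).$$
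The testing inputs are arbitrary and may carry a trigger, so this definition covers backdoor attacks too. We write $a_i,b_i,g_i$ for the values of $a,b,g$ at $\mathbf x_i$ on the clean dataset $D$.

## 3 Certified Accuracy of kNN and rNN

We prove the lemma first and then read off the two certificates. Fix an input $\mathbf x$ and any $D^*$ with $S(D,D^*)\le e$. Write $N=\mathcal N(D,\mathbf x)$ and $N^*=\mathcal N(D^*,\mathbf x)$. The *core* $K$ is defined as follows:

- For rNN, $K$ consists of the examples of $D\cap D^*$ within distance $r$ of $\mathbf x$.
- For kNN, $K$ consists of the examples of $D\cap D^*$ whose position is at most $k-e$ when $D\cap D^*$ is ordered by distance from $\mathbf x$.

**Lemma 1 (Core).** *(i) Each of $N$ and $N^*$ consists of $K$ and at most $e$ further examples.*

*(ii) If $\mathcal M(D^*,\mathbf x)\ne a$, then $N\setminus K$ contains at least $g-e$ examples with label $a$.*

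*Proof.* (i) Each of $D$ and $D^*$ arises by adding at most $e$ examples to $D\cap D^*$. For rNN, restrict this statement to the ball of radius $r$. For kNN, the additions push each member of $K$ back by at most $e$ positions, so it stays among the first $k$. There are at most $e$ other neighbors, because $|K|\ge k-e$ or $K=D\cap D^*$.

(ii) Let $l\neq a$ be the new prediction, and let $\rho$ count the examples with label $a$ in $N\setminus K$. By (i),
$$v_a(N)-\rho=v_a(K)\le v_a(N^*)<v_l(N^*)\le v_l(K)+e\le v_b(N)+e,$$
where the last step uses $v_l(K)\le v_l(N)\le v_b(N)$. Thus the integer $\rho+e$ exceeds $v_a(N)-v_b(N)$, and (1) gives $\rho+e\ge g$. ∎

### 3.1 Individual Certification

**Certifying one prediction:** Here we need only the size of $N\setminus K$.

**Theorem 1.** *For kNN and rNN, $\mathcal M(D^*,\mathbf x)=a$ whenever*
$$S(D,D^*)\le\Big\lceil\frac{s_a-s_b+\mathbb I(a>b)}2\Big\rceil-1 .$$

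*Proof.* With $e=S(D,D^*)$, the hypothesis says $2e<g$. By Lemma 1, a changed prediction would give $g-e\le|N\setminus K|\le e$. ∎

**Certifying a testing dataset:** Counting the protected correct predictions bounds the accuracy.

**Theorem 2 (Individual Certification).** *For kNN and rNN,*
$$CA(e)\ge\frac1t\sum_{i=1}^t\mathbb I(a_i=y_i)\cdot\mathbb I\big(e\le\lceil g_i/2\rceil-1\big).$$

*Proof.* By Theorem 1, each example counted on the right is classified correctly after every attack of size at most $e$. ∎

### 3.2 Joint Certification

**Certifying a group:** In rNN, a clean neighbor lies outside the core only if the attacker has deleted it. (A modified example counts as deleted.) Lemma 1 thus assigns each testing example a *cost* in deletions:
$$d_i=\max(g_i-e,0)\cdot\mathbb I(a_i=y_i).$$

**Theorem 3.** *Consider rNN and a group $\mathcal U$ of $m$ testing examples whose predicted labels $a_i$ are distinct. Number the examples so that $d_1\ge\dots\ge d_m$, and let $w$ be the least index in $\{1,\dots,m+1\}$ with $\sum_{i=w}^m d_i\le e$. Then $CA(e)\ge(w-1)/m$ on $\mathcal U$.*

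*Proof.* Fix an attack of size at most $e$. Let $q_l$ count the examples with label $l$ in $D\setminus D^*$, so that $\sum_l q_l\le e$. In rNN we have $N\setminus K\subseteq D\setminus D^*$ at every input. Hence
$$\mathcal M(D^*,\mathbf x_i)\ne y_i\quad\Longrightarrow\quad d_i\le q_{a_i}, \tag{2}$$
since a positive $d_i$ means $a_i=y_i$ and $d_i=g_i-e$, so that Lemma 1(ii) applies. Let $F$ index the misclassified examples. The costs are sorted and the $a_i$ are distinct, so
$$\sum_{i=m-|F|+1}^{m}d_i\ \le\ \sum_{i\in F}d_i\ \le\ \sum_{i\in F}q_{a_i}\ \le\ e. \tag{3}$$
Therefore $w\le m-|F|+1$. That is, at least $w-1$ examples are classified correctly. ∎

**Certifying a testing dataset:** The guarantees for disjoint groups add up.

**Theorem 4 (Joint Certification).** *For rNN, partition $D_{te}$ into groups $\mathcal U_1,\dots,\mathcal U_\lambda$, each with distinct predicted labels. Let $\mu_j$ be the bound of Theorem 3 for $\mathcal U_j$. Then $CA(e)\ge\frac1t\sum_{j=1}^\lambda\mu_j|\mathcal U_j|$.*

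*Proof.* Every attack of size at most $e$ leaves at least $\mu_j|\mathcal U_j|$ correct predictions in $\mathcal U_j$. Sum over $j$. ∎

This completes the proof of the four theorems.

**Certifying without groups:** Implication (2) does not use the distinctness of the labels, so we may apply it to the whole testing dataset at once.

**Theorem 5.** *For rNN,*
$$CA(e)\ge\frac1t\ \min_{q}\ \big|\{i: d_i>q_{a_i}\}\big|,$$
*where $q$ ranges over the vectors of $c$ nonnegative integers with sum at most $e$. This bound is at least that of Theorem 4 for every grouping. Given the $a_i$ and $d_i$, it can be computed in $O(t+c(e+1)^2)$ operations.*

The proof is in the Supplementary Material.

## 4 Evaluation

Our contribution is a proof, so we report no experiments. We compare the arguments and statements with the originals, and give two small examples.

**Comparing the proofs:** The table shows how each step of the original argument is handled.

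| Step | Jia et al. (2022) | This work |
|---|---|---|
| At most $e$ neighbors change | Asserted | Proved in Lemma 1(i) |
| Counting votes | Separately for Theorems 1 and 3 | Once, in Lemma 1(ii) |
| Ties between labels | Cases $a<b$ and $a>b$ in both counts | One rounding, in (1) |
| Rivals other than $b$ | Left implicit | Covered by the same chain |
| Bound for a group | Describes a worst-case attacker | Inequality (3), for any attack |
| Bound for a dataset | Two derivations exchanging a minimum and a sum | A count for a fixed attack |

**Comparing the statements:** Theorems 1–4 have the same bounds as the originals. The only difference is how Theorem 3 describes its numbering. Jia et al. assume, without loss of generality, that $(s_{a_i}-s_{b_i})\,\mathbb I(a_i=y_i)$ is non-increasing. Their proof then uses that $d_i$ is non-increasing.

To have both properties, sort as they do and, among equal values, put the examples with $a_i=y_i$ and $a_i>b_i$ first. Then $g_i\,\mathbb I(a_i=y_i)$ is non-increasing, because it adds only $0$ or $1$ to their integer key. Hence $d_i=\max(g_i\,\mathbb I(a_i=y_i)-e,0)$ is non-increasing too, and our $w$ is their $w$.

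Equal values cannot be ordered arbitrarily. Take $c=2$, $e=1$, and two inputs with disjoint balls, where $\mathbf x_i$ has true label $i$ and exactly two neighbors, both labeled $i$. Both vote gaps equal $2$, while $(d_1,d_2)=(1,2)$. This order would give $w=3$ and claim $CA(1)=1$. Yet relabeling one neighbor of $\mathbf x_1$ creates a tie, which label $2$ wins. Sorting by cost gives the valid bound $1/2$.

**Comparing certification with and without groups:** Theorem 5 can be strictly better than every grouping. Take $c=4$, $e=2$, and five inputs with disjoint balls and true labels $1,2,3,4,4$. Give each input exactly three neighbors, all with its true label. The costs are $1,1,1,2,2$. Any admissible $q$ meets at most two of these costs, so Theorem 5 gives $3/5$.

Any grouping has at least two groups, because label $4$ occurs twice, and Theorem 3 gives up at least one example in each. If there are exactly two groups, one of them contains two examples of cost $1$ and gives up both. So Theorem 4 gives at most $2/5$.

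## 5 Related Work

**Nearest neighbors under poisoning:** Theorems 1–4 and the tie-breaking rules are due to Jia et al. (2022). So are the costs $d_i$ and the idea behind (3), that distinct labels share one deletion budget. Our contribution is to reduce both certificates to Lemma 1.

Gao et al. (2021, Lemma 4.2) also bound the robustness of a single kNN prediction through its margin. Hammoudeh and Lowd (2023) carry neighbor-based certificates over to regression. Li et al. (2023) treat deletions by examining the $k+e$ nearest examples, and they summarize a deletion by its label counts, as our vector $q$ does. Their set contains both neighborhoods, whereas the core is contained in both.

**Certified defenses based on voting:** Levine and Feizi (2021) prove a half-margin certificate for ensembles trained on disjoint partitions. Jia et al. (2021) certify bagging, and their analysis also passes through the intersection of the clean and poisoned datasets. Breaking ties with fractional votes is a standard device, and Chen et al. (2022) use a half-vote version of it.

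**Joint certification:** Chen et al. (2022) certify bagging jointly through an integer program. Wang et al. (2022, Appendix D) bound certified accuracy by conditioning on which partitions are poisoned. Theorem 5 follows the same principle of optimizing over one attack shared by all testing examples. For rNN, that attack can be summarized by $c$ integers.

## 6 Conclusion and Future Work

The individual and joint certificates for nearest neighbors follow from one fact: changing a prediction with margin $g$ requires at least $g-e$ of its supporters to lie outside the core. For rNN, this fact also makes grouping unnecessary. Natural next steps are 1) measuring the gain from Theorem 5 on real datasets, and 2) sharing the insertion budget among testing examples, as we do the deletion budget.

## Supplementary Material

### A Proof of Theorem 5

The deletion counts of any attack of size at most $e$ form an admissible vector $q$. By (2), every example with $d_i>q_{a_i}$ is classified correctly. This proves the bound.

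Now fix a grouping and any admissible $q$. In each group, (3) holds with $F=\{i:d_i\le q_{a_i}\}$, so at least $w-1$ of the group's examples satisfy $d_i>q_{a_i}$. Summing over the groups and minimizing over $q$ shows that the bound is at least that of Theorem 4.

Finally, let $n_l(z)=|\{i:a_i=l,\ d_i>z\}|$ for $0\le z\le e$. Cumulative counts give all these values in $O(t+c(e+1))$ operations. For $0\le u\le e$, put
$$T_0(u)=0,\qquad T_l(u)=\min_{0\le z\le u}\big(n_l(z)+T_{l-1}(u-z)\big).$$
By induction on $l$, $T_l(u)$ is the minimum of $n_1(q_1)+\dots+n_l(q_l)$ subject to $q_1+\dots+q_l\le u$. The required minimum is therefore $T_c(e)$, and filling the table takes $O(c(e+1)^2)$ operations. ∎
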